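# The Steepest Descent Directions of Convolutional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

For a dense layer, one polar decomposition of the gradient gives the direction of steepest descent in the operator norm. We show that convolutional layers have no such formula. For every kernel size $k\ge2$, finding the direction is as hard as general semidefinite programming. No finite sequence of SVDs of polynomial size computes it, and computing it to high precision is P-hard. We also show that $O((k/\varepsilon)^{3/2})$ rounds of polar decompositions achieve a $1-\varepsilon$ fraction of the steepest slope, whatever the number of channels and the image size. For $3\times3$ kernels, earlier polar methods can achieve as little as $9/25$.

## 1 Introduction

The operator norm of a weight update bounds the resulting change in a layer's output. It is therefore natural to choose, among updates of a given operator norm, the one that most decreases the linearized loss. For a dense layer this is the polar factor of the gradient. This rule underlies spectral descent (Carlson et al., 2015), Muon (Jordan et al., 2024) and related optimizers (Bernstein and Newhouse, 2025; Pethick et al., 2025). It is practical because a polar factor takes one SVD, or a few Newton–Schulz iterations.

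For a convolutional layer, the update must also be a convolution with the same small kernel. The polar factor of a convolution generally has a kernel as large as the image. Existing optimizers therefore replace the operator norm by a surrogate, or replace the polar factor by a heuristic. This leaves open whether the true direction can be obtained, exactly or nearly so, from the operations that suffice for dense layers. We answer both parts of the question.

We consider layers with $m$ input and output channels, stride one, and circular padding on $n\times n$ images, where $n\ge k$. A kernel $K$ consists of *taps* $K_p\in\mathbb R^{m\times m}$, one for each offset $p\in\{0,\dots,k-1\}^2$. Put $\hat K(z)=\sum_pK_pz_1^{p_1}z_2^{p_2}$, and let $\mathbb T_n$ be the set of $n$th roots of unity. Sedghi et al. (2019, Theorem 6) proved that the singular values of the layer are those of the matrices $\hat K(z)$, $z\in\mathbb T_n^2$, taken together. Its operator norm is thus
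$$\|K\|_{(n)}=\max_{z\in\mathbb T_n^2}\|\hat K(z)\|.$$
We also allow $n=\infty$, with $\mathbb T_\infty$ the unit circle. This gives the smallest bound valid for all image sizes. Given a gradient $G$, of the same shape as $K$, the problem is
$$\nu_n(G)=\max\{\langle G,K\rangle:\ \|K\|_{(n)}\le1\}.\tag{1}$$
If the loss is $L$-smooth in this norm and a feasible $K$ achieves a fraction $\gamma$ of $\nu_n(G)$, a step along $-K$ decreases the loss by at least $\gamma^2\nu_n(G)^2/(2L)$.

**Summary of Results:** Our main result, Theorem 4, reduces general semidefinite programming to (1). It holds for every $k\ge2$ when $n=\infty$ or $n$ is a multiple of $8(k-1)$. This includes $3\times3$ kernels on $32\times32$ or $224\times224$ images. The hard gradients have only two nonzero taps, and the max-cut relaxation on $N$ vertices needs only $8N$ channels. There are two consequences.

- Problem (1) has no closed form. No finite program built from arithmetic, branching and SVDs of order up to $2^{\sqrt m/20}$ solves it for large $m$ (Corollary 7). This is unconditional.
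- Solving (1) to polynomially many bits is P-hard (Corollary 8), so it cannot be done in polylogarithmic parallel time with polynomially many processors unless $\mathrm P=\mathrm{NC}$.

In Section 3 we give an algorithm that achieves $(1-\varepsilon)\nu_n(G)$. It takes $O((k/\varepsilon)^{3/2})$ rounds, each with $O(k^2/\varepsilon)$ independent polar decompositions of $2m\times m$ matrices. These counts do not depend on $m$, on $n$, or on the conditioning of $G$. The algorithm is analyzed in exact arithmetic.

We do not rule out a method using $\mathrm{polylog}(m/\varepsilon)$ matrix operations. Theorem 4 shows that such a method would also solve the max-cut relaxation with polylogarithmically many matrix operations of order $O(N)$, whereas standard interior-point bounds require about $\sqrt N$.

**Related work:** Muon is usually applied to a kernel by reshaping it into a matrix. This guarantees a fraction $1/k$ in (1); see Lemma 10. Bernstein and Newhouse (2025) instead take the polar factor of each tap, which guarantees $1/k^2$. Boissin et al. (2026) criticize reshaping and run a Newton–Schulz iteration projected onto the kernel support. Their iteration seeks an orthogonal kernel, which need not solve (1).

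The closest work is Muon-C (Qing and Li, 2026), which takes polar factors at the $k^2$ frequencies in $\mathbb T_k^2$. Its authors show that this solves (1) exactly for the sampled norm $n=k$, and they bound the distortion relative to $n=\infty$. The loss can be substantial. Take $k=3$, $m=1$, $h=(2,-1,2)^T/3$ and $G=\mathbf 1\mathbf 1^T+\eta hh^T$ with $\eta>0$. The method returns $hh^T$, whose norm is $25/9$ for even $n$. After normalization its value is $9(1+\eta)/25$, while $\nu_n(G)\ge1$.

For finite $n$, problem (1) is itself a semidefinite program, with $k^2m^2$ variables. General solvers apply, but their standard iteration bounds grow with $m$. Our algorithm uses the accelerated scheme of Nesterov (2005) and Tseng (2008). It smooths the trace norm by stacking a weight matrix onto its argument, as Jiang et al. (2026) do for online learning with dense matrices. The step specific to convolutions is a rounding lemma that restores the kernel support with a relative loss independent of $m$.

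The use of algebraic degree to exclude closed forms goes back to Bajaj (1988); Nie et al. (2010) study this degree for semidefinite programs. We also use standard encodings of circuits as linear programs (see Greenlaw et al., 1995) and of rational powers as conic constraints (Ben-Tal and Nemirovski, 2001).

**Overview of the Analysis:** Suppose that the gradient has two taps, $I$ and $U^*$, with $U$ unitary. Then (1) has many maximizers, including one for each $0\preceq Z\preceq I$ that commutes with $U$. Multiplying both taps by a suitable matrix translates the commutation constraint. Shrinking one tap slightly then breaks the tie in favor of the $Z$ of least trace. Finding that $Z$ is a semidefinite program, and we show that programs of this form can encode all others.

The algorithm lets the kernel spread over the whole image, where the frequencies decouple, and penalizes the taps outside the support. Both the penalty and the smoothing are weighted by $(\sum_pG_p^TG_p)^{1/2}$. The trace of this matrix is within a factor $k$ of the optimum, which is why the number of channels drops out.

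**Notation:** We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $\|A\|_{\rm sum}$ for the sum of the absolute values of the entries. For kernels, $\langle G,K\rangle=\sum_p\operatorname{Re}\operatorname{tr}(G_p^*K_p)$. The imaginary unit is $\mathrm i$, and $e_a$ is a standard basis vector. An *isometry* is a matrix with orthonormal columns. A *polar decomposition* is a factorization $A=\Theta\Lambda$ with $\Theta$ an isometry and $\Lambda=(A^*A)^{1/2}$. We use the fact that $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$.

## 2 Analysis

### 2.1 Two taps

We begin with complex kernels that have two taps, and with a special family of semidefinite programs.

Fix a partition of the indices into blocks. Call a Hermitian matrix $B$ *normalized* if its diagonal blocks vanish and $\|B\|_{\rm sum}\le1/4$. Consider
$$\max\{\operatorname{tr}(BX):X\succeq0,\ X\text{ has identity diagonal blocks}\}
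=\min\{\operatorname{tr}D:D\text{ block diagonal},\ D\succeq B\}.\tag{2}$$
Both programs are strictly feasible, so their values agree and are attained. The entries of a feasible $X$ have modulus at most one, so the value lies in $[0,1/4]$. For an optimal $D$, the matrix $Z=D-B\succeq0$ has trace equal to this value. Hence $0\preceq Z\preceq I$.

We need two cases. For a real $N\times N$ matrix $C$ with blocks of size one, we denote the value by $\operatorname{cut}(C)$. Up to scaling and an additive constant, this is the max-cut relaxation. For a complex matrix $B$ of order $d=4N$, with four blocks of size $N$, we denote it by $\operatorname{blk}(B)$.

Number the four blocks $0,1,2,3$, and let $U=\operatorname{diag}(I,\mathrm iI,-I,-\mathrm iI)$.

**Lemma 1.** *Let $X\succeq0$ have four identity diagonal blocks, and let $0\le\delta\le1/2$. There are matrices $P_z\succeq0$, $z\in\mathbb T_8$, with*
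$$\sum_zP_z=I,\qquad\sum_zzP_z=(I-\delta X)U.$$

**Proof:** The hypothesis on $X$ gives $\sum_{t=0}^3U^tXU^{-t}=4I$. For each $z$ with $z^4=-1$, put $S_z=\sum_{t=0}^3z^{-t}U^t$ and
$$Q_z=\tfrac18S_zXS_z^*=\tfrac18\sum_{s,t=0}^3z^{t-s}U^sXU^{-t}\succeq0 .$$
For $-3\le j\le4$, the sum of $z^j$ over these four points is $4$ if $j=0$, is $-4$ if $j=4$, and is zero otherwise. Therefore $\sum_zQ_z=2I$. Using $U^4=I$, we also get
$$\sum_zzQ_z=\tfrac12\Big(\sum_{t=0}^2U^{t+1}XU^{-t}-XU^{-3}\Big)=2U-XU .$$
Take $P_z=\delta Q_z$ at these points. At $z=\mathrm i^j$, let $P_z$ be $1-2\delta$ times the projection onto block $j$. ∎

**Theorem 2.** *Let $B$ be normalized, with four blocks and order $d$, and let $0<\delta\le1/d$. Define*
$$M=I+B-U^*BU,\qquad\Gamma=M^{1/2},\qquad G_0=\Gamma,\qquad G_1=(1-\delta)\Gamma U^*.$$
*For complex $K_0,K_1$, write $v(K_0,K_1)=\operatorname{Re}\operatorname{tr}(G_0^*K_0+G_1^*K_1)$.*

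*(a) Some pair with $\|K_0+zK_1\|\le1$ on the whole unit circle has $v=d-\delta\operatorname{blk}(B)$.*

*(b) Every pair with $\|K_0+zK_1\|\le1$ on $\mathbb T_8$ has $v\le d-\delta\operatorname{blk}(B)+8d^2\delta^2$.*

**Proof:** Note that $\frac12I\preceq M\preceq\frac32I$ and $\operatorname{tr}M=d$.

(a) Let $D$ be optimal in (2), and let $Z=D-B$. Since $D$ commutes with $U$, we have $I-Z+U^*ZU=M$. Put $K_0=\Gamma^{-1}(I-Z)$ and $K_1=\Gamma^{-1}U^*Z$. For $|z|=1$,
$$K_0+zK_1=\Big(\Gamma^{-1}\begin{bmatrix}(I-Z)^{1/2}&zU^*Z^{1/2}\end{bmatrix}\Big)\begin{bmatrix}(I-Z)^{1/2}\\Z^{1/2}\end{bmatrix}.$$
The first factor has orthonormal rows and the second has orthonormal columns, so the product has norm at most one. The value of the pair is
$$\operatorname{tr}(I-Z)+(1-\delta)\operatorname{tr}Z=d-\delta\operatorname{blk}(B).$$

(b) Let $X$ be optimal in (2), and take $P_z$ from Lemma 1. For any $d\times d$ matrices $E$ and $F$,
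$$\begin{aligned}
\operatorname{Re}\operatorname{tr}\big(EFK_0+E(I-\delta X)UFK_1\big)
&=\sum_z\operatorname{Re}\operatorname{tr}\big(EP_zF(K_0+zK_1)\big)\\
&\le\sum_z\|EP_z^{1/2}\|_F\,\|P_z^{1/2}F\|_F\le\tfrac12\big(\|E\|_F^2+\|F\|_F^2\big).
\end{aligned}\tag{3}$$
Let $H$ have zero diagonal blocks and off-diagonal blocks $H_{st}=X_{st}/(1-\mathrm i^{s-t})$. Put $H'=UHU^*$. Then $H$ is Hermitian, $H-H'=X-I$, and
$$\|H'\|_F=\|H\|_F\le\|X\|_F\le d.$$
Choose $E=I+\delta H$ and $F=(I-\delta H)\Gamma$. Then
$$EF=G_0^*-\delta^2H^2\Gamma,$$
$$E(I-\delta X)UF=(I+\delta H)(I-\delta X)(I-\delta H')U\Gamma=G_1^*+RU\Gamma,$$
where $R=\delta^2(XH'-HX-HH')+\delta^3HXH'$. As $\delta d\le1$, we have $\|R\|_{\rm tr}\le4d^2\delta^2$.

The constraints at $z=\pm1$ give $\|K_0\|,\|K_1\|\le1$, and $\|\Gamma\|\le5/4$. So the left side of (3) is within $\frac{25}4d^2\delta^2$ of $v$. Since $\operatorname{tr}H=0$, the right side equals
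$$d-\delta\operatorname{tr}(HM)+\tfrac{\delta^2}2\operatorname{tr}\big(H^2(I+M)\big)\le d-\delta\operatorname{tr}(HM)+\tfrac54d^2\delta^2 .$$
Finally, $\operatorname{tr}(HM)=\operatorname{tr}((H-H')B)=\operatorname{tr}((X-I)B)=\operatorname{blk}(B)$. ∎

Next we pass to real $k\times k$ kernels. Call $(k,n)$ *admissible* if $k\ge2$ and $n$ is either $\infty$ or a positive multiple of $8(k-1)$. Let $\Omega=2^{-1/2}\begin{bmatrix}I\\-\mathrm iI\end{bmatrix}$. The matrix $[\Omega\ \ \bar\Omega]$ is unitary, and
$$\mathcal R(A):=\Omega A\Omega^*+\overline{\Omega A\Omega^*}=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\\operatorname{Im}A&\operatorname{Re}A\end{bmatrix}.$$

**Lemma 3.** *Let $(k,n)$ be admissible. With $G_0,G_1$ as in Theorem 2, let $G$ have tap $\frac12\mathcal R(G_0)$ at offset $(0,0)$, tap $\frac12\mathcal R(G_1)$ at offset $(k-1,0)$, and zeros elsewhere. Then*
$$0\le\nu_n(G)-\big(d-\delta\operatorname{blk}(B)\big)\le8d^2\delta^2 .$$

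**Proof:** Every real kernel $K$ satisfies
$$\langle G,K\rangle=v\big(\Omega^*K_{(0,0)}\Omega,\ \Omega^*K_{(k-1,0)}\Omega\big).$$

For the lower bound, take the pair from Theorem 2(a) and place $\mathcal R(K_0)$ and $\mathcal R(K_1)$ at these two offsets. With $\zeta=z_1^{k-1}$, the matrix $\hat K(z)$ is unitarily equivalent to $(K_0+\zeta K_1)\oplus\overline{(K_0+\bar\zeta K_1)}$. So this kernel is feasible, and its value is $v(K_0,K_1)$.

For the upper bound, let $K$ be feasible and let $\zeta\in\mathbb T_8$. Average $\hat K(z_1,z_2)$ over the solutions of $z_1^{k-1}=\zeta$ and over $z_2\in\mathbb T_{8(k-1)}$. All these points lie in $\mathbb T_n^2$, and the average is $K_{(0,0)}+\zeta K_{(k-1,0)}$. This matrix therefore has norm at most one, as does its compression by $\Omega$. Theorem 2(b) now applies. ∎

### 2.2 General semidefinite programs

We consider programs of the form
$$\mathrm{val}=\max\Big\{c^Tx:\ x\in[-1,1]^q,\ I+A(x)\succeq0\Big\},\qquad A(x)=\sum_{j=1}^qx_jA_j,\tag{4}$$
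where the $A_j$ are real symmetric $r\times r$ matrices and $\|c\|_1\le1$. Any semidefinite program with a known strictly feasible point and a known bound on an optimal solution takes this form after translation, scaling and a congruence. Put $\beta=1+\sum_j\|A_j\|_{\rm sum}$.

**Theorem 4.** *Let $(k,n)$ be admissible. From a program (4) and an accuracy $\tau\in(0,1]$, one can construct numbers $a,b$ and a gradient $G$ with $m\le32(q+r)^2$ channels such that*
$$|a+b\,\nu_n(G)-\mathrm{val}|\le\tau .$$
*Here $\nu_n(G)\le m$, and $|a|,|b|\le\mathrm{poly}(m\beta/\tau)$. The construction uses arithmetic, scalar square roots, and three square roots of Hermitian matrices of order at most $m$ with spectra in $[1/2,5/2]$.*

*The same holds with $\operatorname{cut}(C)$ in place of $\mathrm{val}$, for normalized $C$ of order $N$, with $m=8N$ and $\beta=1$.*

In particular, solving (1) to relative accuracy $(\tau/(m\beta))^{O(1)}$ determines $\mathrm{val}$ to within $2\tau$.

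The proof takes two lemmas. The first reduces (4) to $\operatorname{cut}$, and the second reduces $\operatorname{cut}$ to $\operatorname{blk}$. Both use the following observation. On the feasible set of the maximization in (2), any real affine function of $X$ can be written as $c_0+\operatorname{tr}(B'X)$, where $B'$ is Hermitian with zero diagonal blocks. Dividing $B'$ by $1+4\|B'\|_{\rm sum}$ normalizes it.

**Lemma 5.** *From (4) and $\tau\in(0,1]$, one can construct a normalized real $C$ of order $N\le4(q+r)^2$ and numbers $a_1$ and $b_1\ge1$, of magnitude $\mathrm{poly}(N\beta/\tau)$, with $|a_1+b_1\operatorname{cut}(C)-\mathrm{val}|\le\tau$.*

**Proof:** Put $L(x)=I-(I+A(x))/\beta$ and $s=2q+2r$. Define the $s\times s$ matrix
$$Y(x)=\begin{bmatrix}I&L(x)\\L(x)&I\end{bmatrix}\oplus\bigoplus_{j=1}^q\begin{bmatrix}1&x_j\\x_j&1\end{bmatrix}.$$
Its first block is orthogonally similar to $(I+L(x))\oplus\beta^{-1}(I+A(x))$, and $L(x)\succeq0$ on the cube. So $Y(x)\succeq0$ exactly when $x$ is feasible.

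Let $\{f_j,g_j\}$ be the indices of the $j$th small block, and call these pairs *special*. For every other pair $\pi=\{f,g\}$ of distinct indices, write $Y(x)_{fg}=Y(0)_{fg}+\sum_j\lambda_{\pi j}x_j$. Here $|\lambda_{\pi j}|\le1$. Call $\pi$ *constant* if all $\lambda_{\pi j}$ vanish, and *variable* otherwise. Variable pairs lie in the first block. Define
$$v_\pi=\begin{cases}e_f+e_g&\text{if $\pi$ is constant,}\\ e_f+e_g+\sum_j(e_{f_j}-\lambda_{\pi j}e_{g_j})&\text{if $\pi$ is variable.}\end{cases}$$
In both cases $v_\pi^TY(x)v_\pi$ is independent of $x$. Denote it by $w_\pi^2$, with $w_\pi\ge0$. The entries of $v_\pi$ and of $Y(0)$ lie in $[-1,1]$, so $w_\pi\le s$.

Let $\sigma=\tau/(\beta s^4)$. Take a unit vector $u_f\in\mathbb R^N$ for each index and a unit vector $u_\pi\in\mathbb R^N$ for each nonspecial pair, where $N\le s^2$ is the total number of vectors. Maximize
$$\sum_jc_j\langle u_{f_j},u_{g_j}\rangle-\sigma^{-2}\sum_\pi\Big\|w_\pi u_\pi-\sum_f(v_\pi)_fu_f\Big\|^2 .\tag{5}$$
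This is linear in the Gram matrix, so its maximum has the form $a_1+b_1\operatorname{cut}(C)$, with the stated magnitudes. We show that the maximum lies in $[\mathrm{val},\mathrm{val}+\tau]$.

For an optimal $x$ in (4), choose the $u_f$ with Gram matrix $Y(x)$. Then $\sum_f(v_\pi)_fu_f$ has length $w_\pi$, so every penalty can be made zero. The maximum is thus at least $\mathrm{val}$, which is nonnegative.

Now take a maximizer of (5). The first sum is at most one, so each norm in the second sum is at most $\sigma$. Let $Y$ be the Gram matrix of the $u_f$. Put $x_j=Y_{f_jg_j}\in[-1,1]$ and $\Delta=Y-Y(x)$. The matrix $\Delta$ vanishes on the diagonal and on special pairs. Also
$$|v_\pi^T\Delta v_\pi|=|v_\pi^TYv_\pi-w_\pi^2|\le2s\sigma .$$
For a constant pair, this gives $|\Delta_{fg}|\le s\sigma$. For a variable pair, $v_\pi^T\Delta v_\pi$ is $2\Delta_{fg}$ plus at most $s^2-2$ terms from constant pairs, so $|\Delta_{fg}|\le s^3\sigma$. Hence $\|\Delta\|\le s^4\sigma$.

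Since $Y\succeq0$, it follows that $I+A(x)\succeq-\beta s^4\sigma I=-\tau I$. Thus $x/(1+\tau)$ is feasible, and the maximum is at most $c^Tx\le(1+\tau)\mathrm{val}\le\mathrm{val}+\tau$. ∎

**Lemma 6.** *From a normalized real $C$ of order $N$ and $\tau\in(0,1]$, one can construct a normalized four-block matrix $B$ of order $4N$ and numbers $a_2$ and $b_2\ge1$, of magnitude $\mathrm{poly}(N/\tau)$, with $|a_2-b_2\operatorname{blk}(B)-\operatorname{cut}(C)|\le\tau$.*

**Proof:** Put $\Theta_2=I$ and $\Theta_3=\operatorname{diag}(1,\dots,N)/N$. For $j=2,3$, let
$$\Sigma_j=\big(I+\Theta_j^2+\mathrm i(C\Theta_j-\Theta_jC)\big)^{1/2}.$$
The matrix under the root is Hermitian with spectrum in $[1/2,5/2]$. For isometries $V_0,\dots,V_3\in\mathbb C^{4N\times N}$, write
$$R=V_0^*V_1,\qquad\Delta=R-C,\qquad F_j=V_0+\mathrm iV_1\Theta_j.$$
Then
$$F_j^*F_j=\Sigma_j^2+\mathrm i(\Delta\Theta_j-\Theta_j\Delta^*).\tag{6}$$
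With $\sigma=\tau/(8N^2)$, maximize
$$\operatorname{Re}\operatorname{tr}R-\sigma^{-2}\sum_{j=2,3}\|F_j-V_j\Sigma_j\|_F^2 .\tag{7}$$
This is real linear in $X=(V_s^*V_t)_{s,t}$, which ranges over all positive semidefinite matrices with four identity diagonal blocks. Its maximum therefore has the form $c_0+b_2\operatorname{blk}(B)$. We show that the maximum lies between $N-\operatorname{cut}(C)$ and $N-\operatorname{cut}(C)+\tau$. The lemma then follows with $a_2=N-c_0$.

Let $D$ be optimal in (2) for $C$. The matrix $I-(D-C)$ has norm at most one, so it equals $V_0^*V_1$ for some isometries $V_0,V_1$. Then $\Delta=I-D$ is real and diagonal, and (6) shows that $V_j=F_j\Sigma_j^{-1}$ is an isometry. The resulting value of (7) is $N-\operatorname{cut}(C)$.

At a maximizer the value is thus at least $N-1/4$, while $\operatorname{Re}\operatorname{tr}R\le N$. So $\|F_j-V_j\Sigma_j\|_F\le\sigma$. Since $\|F_j\|,\|\Sigma_j\|\le2$, equation (6) gives
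$$\|\Delta\Theta_j-\Theta_j\Delta^*\|_F\le4\sigma\qquad(j=2,3).$$
Let $\Delta'=(\Delta+\Delta^*)/2$. The case $j=2$ gives $\|\Delta-\Delta'\|_F\le2\sigma$. The case $j=3$ then gives $\|\Delta'\Theta_3-\Theta_3\Delta'\|_F\le8\sigma$. The diagonal entries of $\Theta_3$ are at least $1/N$ apart, so the off-diagonal part of $\Delta'$ has norm at most $8N\sigma$.

Now $C+\Delta'$ is the Hermitian part of $R$, so $C+\Delta'\preceq I$. Therefore
$$(1+8N\sigma)I-\operatorname{diag}(\Delta')\succeq C .$$
The left side is feasible for the minimization in (2). Taking its trace yields $\operatorname{Re}\operatorname{tr}R\le N-\operatorname{cut}(C)+\tau$. ∎

**Proof (of Theorem 4):** Apply Lemma 5 with accuracy $\tau/3$, and Lemma 6 with accuracy $\tau/(3b_1)$. Then apply Lemma 3 with $d=4N$ and $\delta=\tau/(24d^2b_1b_2)$. The gradient has $m=8N$ channels, $\nu_n(G)\le d+1\le m$, and
$$\Big|\frac{d-\nu_n(G)}\delta-\operatorname{blk}(B)\Big|\le\frac\tau{3b_1b_2}.$$
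So $a_1+b_1\big(a_2-b_2(d-\nu_n(G))/\delta\big)$ is within $\tau$ of $\mathrm{val}$. The three matrix square roots are $\Sigma_2$, $\Sigma_3$ and $\Gamma$. For $\operatorname{cut}(C)$, omit Lemma 5. ∎

### 2.3 Closed forms and parallel time

A *finite program of degree $D$* is a finite decision tree that starts from real inputs and rational constants. Each step performs an arithmetic operation, branches on a sign, or takes the $j$th real root of a nonzero polynomial of degree at most $D$ whose coefficients have already been computed. The tree may be arbitrarily large, and may depend on $k$, $m$ and $n$.

For $D\ge2$, such programs can compute SVDs of matrices of order at most $D$, using characteristic polynomials, elimination and Gram–Schmidt. They can therefore take polar factors and matrix square roots, and clip singular values. They can also compute Fourier transforms of length at most $D$. In particular, a program of degree $\max(m,2)$ solves (1) when $k=1$.

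**Corollary 7.** *Let $(k,n)$ be admissible and let $m$ be sufficiently large. No finite program of degree $2^{\sqrt m/20}$ computes $\nu_n(G)$, or a maximizer in (1), for all gradients $G$ with $m$ channels.*

**Proof:** A maximizer determines $\nu_n(G)$ by arithmetic, so it suffices to treat the value. Let $\ell$ be the largest integer with $32(3\ell+2)^2\le m$. By Bertrand's postulate there is a prime $p$ with $2^{\ell-1}<p<2^\ell$. For large $m$, we have $p>\max(m,2^{\sqrt m/20})$.

We first construct a program (4) whose value has degree $p$. Write $2^\ell-p=\sum_{j<\ell}\eta_j2^j$ with $\eta_j\in\{0,1\}$. With $t_0=2$, maximize $y$ over nonnegative $y,t_1,\dots,t_\ell$ subject to
$$\begin{bmatrix}t_j&t_{j+1}\\t_{j+1}&y^{\eta_j}\end{bmatrix}\succeq0\quad(0\le j<\ell),\qquad y\le t_\ell .$$
The constraints imply $y^{2^\ell}\le t_\ell^{2^\ell}\le2y^{2^\ell-p}$, so $y\le2^{1/p}$. Making all constraints tight attains this bound, with all variables in $[1,2]$. The point $y=1$, $t_j=1+3^{-j}$ is strictly feasible. Translate this point to the origin, and multiply each constraint on both sides by the inverse square root of its constant term. Restricting to the unit cube retains the optimum. We obtain (4) with $q=\ell+1$, $r=2\ell+1$ and $\mathrm{val}=2^{1/p}-1$.

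Suppose that the claimed program exists. Compose it with the construction of Theorem 4, adding zero channels to $G$ if necessary; these do not change $\nu_n(G)$. The result is a finite program of degree less than $p$, with the single input $\tau$, whose output tends to $2^{1/p}-1$ as $\tau\to0$.

Every quantity in this program is a semialgebraic function of $\tau$. Such a function is continuous, monotone and of constant sign on some interval $(0,\tau_0)$, and the germs of these functions at $0^+$ form an ordered field (Basu et al., 2006). So the program follows one branch for all small $\tau$. The quantities on this branch generate a tower of fields
$$\mathbb Q(\tau)=\mathbb F_0\subseteq\mathbb F_1\subseteq\dots\subseteq\mathbb F_J,\qquad[\mathbb F_{j+1}:\mathbb F_j]<p .$$
Let $\mathbb L_j\subseteq\mathbb R$ be the field of limits at $0^+$ of bounded elements of $\mathbb F_j$. Then $\mathbb L_0=\mathbb Q$.

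If bounded elements of $\mathbb F_{j+1}$ are linearly dependent over $\mathbb F_j$, their limits are dependent over $\mathbb L_j$. Indeed, we can divide the relation by its coefficient of largest absolute value and let $\tau\to0$. Hence $[\mathbb L_{j+1}:\mathbb L_j]<p$ for each $j$, and the prime $p$ does not divide $[\mathbb L_J:\mathbb Q]$. But $\mathbb L_J$ contains $2^{1/p}$, which has degree $p$ over $\mathbb Q$. This is a contradiction. ∎

**Corollary 8.** *Fix an admissible $(k,n)$. Given a rational $G$ and an integer $\ell$ in unary, computing $\nu_n(G)$ to within $2^{-\ell}$ is P-hard under NC reductions.*

**Proof:** Evaluating a monotone Boolean circuit with fan-in two is P-complete (Goldschlager, 1977). Number its nodes $1,\dots,q$ in topological order, with the output last. Give each node $g$ a variable $y_g\ge0$, and impose:

- $y_g\ge1$ at a true input;
- $y_g\ge y_f$ and $y_g\ge y_{f'}$ at an OR of $f$ and $f'$;
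- $y_g\ge y_f+y_{f'}-1$ at an AND of $f$ and $f'$.

The truth values are feasible, and by induction every feasible point dominates them.

Substitute $y_g=3^g(1+x_g)$, with $x\in[-1,1]^q$. The listed constraints are strict at $x=0$, so dividing each by its slack there gives (4) with diagonal $A_j$. For the objective $-x_q$, the value is $1-3^{-q}$ if the circuit accepts and $1$ otherwise.

Apply Theorem 4 with $\tau=3^{-q-2}$. Then $|a|$ and $|b|$ are at most $2^{\mathrm{poly}(q)}$, so polynomially many bits of $a$, $b$ and $\nu_n(G)$ determine the output of the circuit. The entries of a feasible kernel have magnitude at most one, so rounding $G$ changes $\nu_n(G)$ by at most the sum of the rounding errors.

It remains to compute $a$, $b$ and $G$ to polynomially many bits in NC. The construction has a constant number of stages, each consisting of sums, products, quotients and square roots. After scaling, the three matrix square roots are given by geometrically convergent binomial series, and matrix powering is in NC. ∎

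Both corollaries also apply to Frobenius projection onto the set of $k\times k$ kernels of norm at most one. The projection of $tG$ maximizes $\langle G,K\rangle-\langle K,K\rangle/(2t)$ over this set, on which $\langle K,K\rangle\le m$. It therefore solves (1) to within $m/(2t)$, and we may take $t=m|b|/\tau$.

## 3 Approximation

Although polar decompositions cannot solve (1) exactly, a number of them that depends only on $k$ and $\varepsilon$ solves it to relative accuracy $\varepsilon$.

**Theorem 9.** *Let $k\le n\le\infty$ and $\varepsilon\in(0,1]$, and put $\bar n=\min\{n,\lceil5k/\sqrt\varepsilon\rceil\}$. Given any $G$, one can compute a $k\times k$ kernel $K$ with*
$$\|K\|_{(n)}\le1,\qquad\langle G,K\rangle\ge(1-\varepsilon)\nu_n(G)$$
*in $\lceil8\bar n\sqrt k/\varepsilon\rceil$ rounds. Each round performs $\bar n^2$ independent polar decompositions of $2m\times m$ matrices, $O(\bar n^2)$ matrix sums and products, and entrywise Fourier transforms of size $\bar n\times\bar n$. Initialization and rounding use three further SVDs of order $m$.*

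We first describe the algorithm for finite $n$, with a parameter $\alpha\in(0,1]$. A *full kernel* has a real tap at every offset in $\{0,\dots,n-1\}^2$. We regard $k\times k$ kernels as full kernels by adding zeros. For a full kernel $X$, let $X^{\rm out}$ be the result of zeroing its taps in $\{0,\dots,k-1\}^2$. Multiplication of a kernel by a matrix acts on every tap. With $\mathbb E_z$ denoting the average over $\mathbb T_n^2$, Parseval's identity reads
$$\sum_pX_p^TY_p=\mathbb E_z\hat X(z)^*\hat Y(z).$$
Define
$$W=\Big(\sum_pG_p^TG_p\Big)^{1/2},\qquad\|X\|_W^2=\sum_p\operatorname{tr}(X_pWX_p^T),\qquad\rho=\frac{2n^2}\alpha,\qquad\mu=2\rho .$$

For a full kernel $Y$, take at each frequency a polar decomposition
$$\begin{bmatrix}\hat Y(z)\\\mu W\end{bmatrix}=\Theta(z)\Lambda(z).\tag{8}$$
Choose the factors so that $\Theta(\bar z)=\overline{\Theta(z)}$. Let $\mathcal P(Y)$ be the real full kernel whose transform is the upper block of $\Theta(z)$. It satisfies $\|\mathcal P(Y)\|_{(n)}\le1$. We take $\mathcal P(0)=0$.

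**Algorithm.** Start from $X^0=Y^0=Z^0=0$. For $t=1,\dots,T$, put $\theta_t=2/(t+1)$ and
$$\begin{aligned}
Q^t&=(1-\theta_t)X^{t-1}+\theta_tZ^{t-1},\\
Y^t&=Y^{t-1}+t\big(G-\rho\,(Q^t)^{\rm out}W\big),\\
Z^t&=\mathcal P(Y^t),\\
X^t&=(1-\theta_t)X^{t-1}+\theta_tZ^t .
\end{aligned}$$
Then round the last iterate $X$ as follows.

1. Put $V=n^2\sum_p(X_p^{\rm out})^TX_p^{\rm out}$ and $S=I+V/\alpha$.
2. Put $K'=(1+\alpha)^{-1/2}(X-X^{\rm out})S^{-1/2}$.
3. Take a real polar decomposition $\sum_p(K'_p)^TG_p=O\Lambda$, and return $K=K'O$.

Our first lemma explains the choice of $W$.

**Lemma 10.** *We have $\operatorname{tr}W\le k\,\nu_n(G)$. Moreover, if $\|K\|_{(n)}\le1$ and $J=\sum_pK_p^TG_p$, then $(J^TJ)^{1/2}\preceq W$.*

**Proof:** Stack the taps of $G$ vertically into a matrix $\mathbf G$, with real polar decomposition $\mathbf G=\mathbf HW$. The blocks of $\mathbf H$ form a kernel $H$ with $\langle G,H\rangle=\operatorname{tr}W$. By Cauchy–Schwarz,
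$$\|\hat H(z)\xi\|\le k\Big(\sum_p\|H_p\xi\|^2\Big)^{1/2}=k\|\xi\|.$$
So $H/k$ is feasible, which proves the first claim.

For the second, stack the taps of $K$ into $\mathbf K$. Parseval's identity gives $\mathbf K^T\mathbf K\preceq I$. Hence $J^TJ=\mathbf G^T\mathbf K\mathbf K^T\mathbf G\preceq W^2$, and we take square roots. ∎

The loss from rounding is covered by a quadratic penalty. Define
$$\phi(X)=\langle G,X\rangle-\tfrac\rho2\|X^{\rm out}\|_W^2 .$$

**Lemma 11.** *If $\|X\|_{(n)}\le1$, rounding returns a $k\times k$ kernel $K$ with $\|K\|_{(n)}\le1$ and $\sqrt{1+\alpha}\,\langle G,K\rangle\ge\phi(X)$.*

**Proof:** Write $E=X^{\rm out}$. Parseval's identity gives $V=\sum_z\hat E(z)^*\hat E(z)$. So at every frequency
$$(\hat X-\hat E)^*(\hat X-\hat E)\preceq(1+\alpha)I+(1+1/\alpha)V=(1+\alpha)S .$$
Thus $K'$ and $K$ have norm at most one. Lemma 10 then gives $\Lambda\preceq W$ in step 3. Also $\langle G,K\rangle=\operatorname{tr}\Lambda$. Now
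$$\begin{aligned}
\frac{\langle G,X\rangle}{\sqrt{1+\alpha}}=\operatorname{tr}(S^{1/2}O\Lambda)
&\le\tfrac12\|S^{1/2}\Lambda^{1/2}\|_F^2+\tfrac12\|O\Lambda^{1/2}\|_F^2\\
&=\operatorname{tr}\Lambda+\frac{\operatorname{tr}(V\Lambda)}{2\alpha}\le\langle G,K\rangle+\frac{n^2}{2\alpha}\|E\|_W^2 .
\end{aligned}$$
The claim follows because $\sqrt{1+\alpha}\,n^2/\alpha\le\rho$. ∎

**Lemma 12.** *After $T$ rounds, the last iterate $X$ satisfies $\|X\|_{(n)}\le1$ and*
$$\phi(X)\ge\nu_n(G)-\frac{4\rho\operatorname{tr}W}{T(T+1)} .$$

**Proof:** The iterate is a convex combination of the $Z^t$, which gives the norm bound.

Let $\Theta_t\Lambda_t$ be the decomposition (8) for $Y^t$, and put $f_t=\mathbb E_z\operatorname{tr}\Lambda_t(z)$. Since $\Lambda_t^2\succeq\mu^2W^2$, we have $\Lambda_t\succeq\mu W$. Because the $\Theta_t$ are isometries, at each frequency
$$\begin{aligned}
\tfrac12\operatorname{tr}\big((\Theta_t-\Theta_{t-1})\Lambda_{t-1}(\Theta_t-\Theta_{t-1})^*\big)
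&=\operatorname{tr}\Lambda_{t-1}-\operatorname{Re}\operatorname{tr}(\Theta_t^*\Theta_{t-1}\Lambda_{t-1})\\
&=\operatorname{tr}\Lambda_{t-1}-\operatorname{tr}\Lambda_t+\operatorname{Re}\operatorname{tr}\big((\hat Z^t)^*(\hat Y^t-\hat Y^{t-1})\big).
\end{aligned}$$
On the left, replace $\Lambda_{t-1}$ by $\mu W$ and keep only the upper blocks. Averaging over frequencies gives
$$\langle Y^t-Y^{t-1},Z^t\rangle\ge f_t-f_{t-1}+\rho\|Z^t-Z^{t-1}\|_W^2 .\tag{9}$$

Let $\ell_t$ be the tangent affine function of $\phi$ at $Q^t$. Its gradient is $(Y^t-Y^{t-1})/t$, and for every full kernel $X'$,
$$\ell_t(X')-\tfrac\rho2\|X'-Q^t\|_W^2\le\phi(X')\le\ell_t(X').$$
Since $X^t-Q^t=\theta_t(Z^t-Z^{t-1})$, it follows that
$$\phi(X^t)\ge(1-\theta_t)\phi(X^{t-1})+\theta_t\ell_t(Z^t)-\tfrac\rho2\theta_t^2\|Z^t-Z^{t-1}\|_W^2 .$$
Put $s_t=t(t+1)/2$. Then $s_t(1-\theta_t)=s_{t-1}$, $s_t\theta_t=t$ and $s_t\theta_t^2\le2$. Multiplying by $s_t$ and summing,
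$$s_T\,\phi(X)\ge\sum_{t=1}^T\big(t\,\ell_t(Z^t)-\rho\|Z^t-Z^{t-1}\|_W^2\big).$$

Let $K^\star$ solve (1). It has no taps outside the support, so $\ell_t(K^\star)\ge\phi(K^\star)=\nu_n(G)$. Hence
$$t\,\ell_t(Z^t)\ge t\,\nu_n(G)+\langle Y^t-Y^{t-1},Z^t-K^\star\rangle .$$
Write $Y$ for the last of the $Y^t$. By (9),
$$s_T\,\phi(X)\ge s_T\,\nu_n(G)+f_T-f_0-\langle Y,K^\star\rangle .$$
Finally, $f_T\ge\mathbb E_z\|\hat Y(z)\|_{\rm tr}\ge\langle Y,K^\star\rangle$, and $f_0=2\rho\operatorname{tr}W$. ∎

A standard sampling estimate removes the dependence on the image size.

**Lemma 13.** *Every $k\times k$ kernel satisfies $\|K\|_{(n)}\ge\big(1-\frac{\pi^2k^2}{2n^2}\big)\|K\|_{(\infty)}$.*

**Proof:** Choose $\omega^\star\in\mathbb R^2$ and unit vectors $\xi,\xi'$ such that
$$g(\omega)=\operatorname{Re}\Big(e^{-\mathrm i(k-1)(\omega_1+\omega_2)/2}\,\xi^*\hat K(e^{\mathrm i\omega_1},e^{\mathrm i\omega_2})\xi'\Big)$$
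equals $\|K\|_{(\infty)}$ at $\omega^\star$. Some point $\omega^\star+u$ of the grid $(2\pi/n)\mathbb Z^2$ has $|u_1|,|u_2|\le\pi/n$. The function $t\mapsto g(\omega^\star+tu)$ is a finite sum of sinusoids with frequencies at most $\pi k/n$, and its absolute value is at most $\|K\|_{(\infty)}$. By Bernstein's inequality, its second derivative is bounded by $(\pi k/n)^2\|K\|_{(\infty)}$. Its first derivative vanishes at $t=0$. Taylor's theorem at $t=1$ gives the claim. ∎

**Proof (of Theorem 9):** Run the algorithm with image size $\bar n$, with $\alpha=\varepsilon/2$, and with $T=\lceil4\bar n\sqrt k/\alpha\rceil$. Lemmas 10 and 12 give
$$\phi(X)\ge\Big(1-\frac{8\bar n^2k}{\alpha T^2}\Big)\nu_{\bar n}(G)\ge(1-\alpha/2)\,\nu_{\bar n}(G).$$
By Lemma 11 and $(1+\alpha)^{-1/2}\ge1-\alpha/2$, the output satisfies $\|K\|_{(\bar n)}\le1$ and $\langle G,K\rangle\ge(1-\varepsilon/2)\nu_{\bar n}(G)$. This proves the theorem when $\bar n=n$.

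Otherwise $n>\bar n\ge5k/\sqrt\varepsilon$, and the factor in Lemma 13 is at least $1-\varepsilon/5$ for both $n$ and $\bar n$. Return $(1-\varepsilon/5)K$. Its norm is at most one for every image size. Also
$$\nu_{\bar n}(G)\ge\nu_\infty(G)\ge(1-\varepsilon/5)\,\nu_n(G).$$
Its value is therefore at least $(1-\varepsilon/5)^2(1-\varepsilon/2)\nu_n(G)\ge(1-\varepsilon)\nu_n(G)$. ∎
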